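# How Many Vees Can Piecemeal Causal Inference Lose?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

When a causal theory of $n$ variables is assembled from studies that measure at most $k$ variables each, rival theories may agree on every testable conditional independence and yet disagree about vees, the configurations from which causal direction is inferred. Mayo-Wilson determined how many vees can be lost when $k=n-1$, and left the general problem open. This article gives an exact formula, for acyclic theories without hidden variables, whenever $n$ exceeds a sufficiently large constant multiple of $k$. The worst-case loss falls short of the largest number of vees that any theory can have by only $\binom{k-1}{3}$ plus a term of order $kn$. I also determine the order of magnitude of the loss for every $k$, and I give nearly matching bounds on the disagreement counted in both directions when $k/n$ tends to zero.

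## 1 Introduction

Suppose that two risk factors are independent, but become associated once one attends only to patients with high blood pressure. Under standard assumptions, this is evidence that blood pressure causes neither of them. Much of what observational data reveal about causal direction is learned in this way, by finding two causes that share an effect and have no direct link to each other. Such a configuration is called a vee, or an unshielded collider.

If all variables are measured together, then every vee can be found, given enough data. Mayo-Wilson ([2011], [2014]) shows that the guarantee lapses when a theory must be pieced together from smaller studies. If each study omits just one of $n$ variables, then one theory may contain $n-3$ vees that an indistinguishable rival lacks, and no more. Real studies omit far more than one variable, and he poses as an open problem the corresponding question for studies of at most $k$ variables ([2014], Section 4).

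Subsequent work has clarified which theories such studies fail to distinguish. Textor, Idelberger, and Liśkiewicz ([2015]) treat studies of two variables. Wienöbst and Liśkiewicz ([2020]) and Kocaoglu ([2023]) give graphical representations of the indistinguishable theories for every $k$, and Kocaoglu exhibits small examples with different vees. To my knowledge, however, the size of the possible disagreement has not been determined.

I solve the problem exactly when $n$ is at least a certain constant multiple of $k$. I also solve it asymptotically when each study omits a vanishing fraction of the variables. Between these ranges, my answer is correct only up to a constant factor.

Section 2 states the problem. Section 3 constructs pairs of indistinguishable theories that share very few vees. Section 4 explains when the construction is optimal and what follows from that. Section 5 lists some remaining questions, and the appendices contain the proofs.

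## 2 Causal Inference from Small Studies

By a causal theory, I mean a directed acyclic graph on the variables under investigation. I assume that these variables have no hidden common causes. I also assume the Causal Markov and Faithfulness conditions, so that a theory settles exactly which conditional independences hold. A vee is a configuration $x\to z\leftarrow x'$ in which $x$ and $x'$ are not adjacent. Two theories entail the same conditional independences just in case they agree on adjacencies and vees (Verma and Pearl [1990]).

Imagine that researchers conduct every possible observational study of at most $k$ variables, where $2\le k<n$, and learn all the conditional independences within each study. Two theories are *$k$-equivalent* if they predict the same findings.[^1] Let $L(n,k)$ be the largest number of vees that a theory of $n$ variables can contain and a $k$-equivalent theory lack.

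[^1]: Only independence information is at issue. For experiments and parametric assumptions, see Mayo-Wilson ([2019]). Some authors use $k$ for the size of the conditioning set, which is $k-2$ in my notation.

**Theorem 1** (Mayo-Wilson [2014]): For $n\ge3$, $L(n,n-1)=n-3$.

A theory cannot lose more vees than it has. So let $F(n)$ be the largest number of vees in any theory of $n$ variables. Its growth is known from extremal graph theory.

**Theorem 2** (Falgas-Ravry and Vaughan [2012]; see also Huang [2014]): $F(n)/\binom n3$ tends to $2\sqrt3-3\approx0.464$.

The maximum is attained by arranging the variables in layers, with no edges inside a layer and all edges from earlier layers to later ones. Hence $F$ can be computed from $F(0)=0$ and

$$F(n)=\max_{0\le y<n}\left[F(y)+y\binom{n-y}{2}\right].\tag{1}$$

For large $n$, the proportion of variables outside the first layer is close to

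$$\gamma=\frac{\sqrt3-1}{2}\approx0.366.$$

One way to conceal vees is suggested by Mayo-Wilson's construction for adjacencies. Set aside $k-1$ mutually adjacent variables and make them causes of all the others. Then no study detects any independence, however the others are arranged. So

$$F(n-k+1)\le L(n,k)\le F(n).$$

These bounds differ by an amount of order $kn^2$. If the lower one were correct, each variable added to a small study would reduce the worst-case loss by a number of vees proportional to $n^2$. I will show that the benefit is much smaller.

## 3 Indistinguishable Theories with Few Common Vees

Consider two fictitious theories of six variables. Both treat diet, exercise, and smoking as independent habits with no causes in the system. They assign the following direct causes to the remaining variables.

| Variable | Direct causes in $T_1$ | Direct causes in $T_2$ |
|---|---|---|
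| Blood pressure | All three habits | Kidney function, diet |
| Kidney function | Blood pressure, diet | All three habits |
| Heart disease | All three habits, kidney function | Kidney function, blood pressure |

According to both theories, a study of at most three variables finds an independence only if it measures habits alone. So they are 3-equivalent. Yet $T_1$ contains eight vees, three at blood pressure and five at heart disease, and $T_2$ contains none of the eight. The studies show that the influences of the habits meet somewhere. The second theory has them meet at kidney function, where the first theory has no vee to be preserved.

The example generalizes. Choose $y$ with $1\le y\le n-k$. Divide the variables into a set $S$ of size $n-y-1$, a single variable $m$, and a set $B$ of size $y$.

To construct $T_1$:

1. Arrange $B$ so that it contains $F(y)$ vees, and choose $b\in B$ with no cause in $B$.
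2. Draw an edge from every member of $S$ to every member of $B$.
3. Draw an edge from $m$ to every member of $B$ except $b$.
4. Draw edges into $m$ from $b$ and from $k-2$ members of $S$.

To construct $T_2$:

1. Draw an edge from every member of $S$ to $m$.
2. List $B$ as $b_1,\ldots,b_y$. Draw edges into $b_j$ from $m,b_1,\ldots,b_{j-1}$ and from $\max(0,k-1-j)$ members of $S$.

With the convention that $\binom pq=0$ for $p<q$, define

$$w(y)=F(y)+y\binom{n-y}{2}-(n-y-1)-(k-2)(y-1)-\binom{k-1}{3}.$$

**Theorem 3:** For $2\le k<n$ and $1\le y\le n-k$, the theories $T_1$ and $T_2$ are $k$-equivalent. They share at most $\binom{k-1}3+\binom{k-2}2$ vees, and $T_1$ contains exactly $w(y)+\binom{k-1-y}{3}$ vees that $T_2$ lacks.

For instance, take $n=1000$, $k=10$, and $y=366$. Then $T_1$ contains more than 77 million vees, and its rival agrees about 112 of them. At the other extreme, $k=n-1$ and $y=1$ give the value $n-3$ of Theorem 1.

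## 4 The Extent of the Loss

Could a more ingenious pair of theories conceal more? The main result is that, for small studies, no pair conceals even one more vee.

**Theorem 4:** There is an absolute constant $C$ such that, whenever $k\ge2$ and $n\ge Ck$,

$$L(n,k)=\max_{1\le y\le n-k}w(y).$$

In this range, $L(n,k)=F(n)-\binom{k-1}{3}-\Theta(kn)$, and in every pair attaining the maximum, the theory whose vees are lost has the form of $T_1$.

Here $\Theta(kn)$ denotes a quantity lying between two positive constant multiples of $kn$.

The theorem allows studies to grow in proportion to the system. If $k/n$ tends to $\alpha<1/C$, then

$$\frac{L(n,k)}{\binom n3}\longrightarrow 2\sqrt3-3-\alpha^3.$$

Thus the reduction in the worst-case loss is cubic in the fraction of variables measured, although the construction of Section 2 suggests a linear reduction.

Some restriction on $k$ is necessary. No value of $w$ exceeds $F(n)-\binom{k-1}3$. But if $\gamma<\alpha<1-\gamma$, then Theorem 3, with $y\approx\gamma n$, improves on the displayed limit by $(\alpha-\gamma)^3$. So $C$ cannot be smaller than $1/\gamma=1+\sqrt3$.

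One might prefer to count disagreements in both directions. Let $M(n,k)$ be the largest number of vees that belong to exactly one of two $k$-equivalent theories. One might guess that $M$ is twice $L$. For $k/n\to0$ that is right to first order, but the dependence on $k$ is quite different.

**Theorem 5:** Suppose $n\to\infty$, with $k\ge2$ and $k/n\to0$. Then

$$(2-\sqrt3-o(1))(k-1)n^2\ \le\ 2F(n)-M(n,k)\ \le\ (2-\sqrt3+o(1))\,kn^2.$$

In particular, if also $k\to\infty$, the shortfall is asymptotic to $(2-\sqrt3)kn^2$.

Why the difference? In Theorem 4, only one theory needs many vees, and only one variable of its first layer must be supplied with $k-1$ causes. In Theorem 5, both theories need many vees, centred at different variables. Almost every variable at which one theory's vees are centred then lies in the other's first layer, and must be supplied with $k-1$ causes there.

Finally, there are bounds that hold for studies of every size.

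**Theorem 6:** Let $n\ge4$ and $2\le k<n$, and put $t=n-k$. Then $L(n,k)=\Theta(nt^2)$, and

$$(n-3t)\binom{t+1}{2}\le L(n,k)\le(n+t)\binom{t+1}{2}.$$

So if $t/n\to0$, then $L(n,k)$ is asymptotic to $n\binom{t+1}2$.

Omitting one variable from each study can therefore cost about $n$ vees, omitting two about $3n$, and omitting three about $6n$.

## 5 Conclusion

The guarantee of Theorem 1 deteriorates quadratically as variables are omitted. For small studies, the best possible guarantee is given by Theorem 4, and it is scarcely better than the observation that a theory cannot lose more vees than it has. These are worst-case results about dense graphs. They do not show that comparable losses occur in any particular science.

Three questions remain. First, I have not computed $C$, and the proof would give a large value. Does the cubic law hold all the way to $\alpha=\gamma$? Second, what is the asymptotic value of $L(n,k)$ for larger fixed ratios $k/n$? Theorem 6 gives only its order. Third, the theories constructed here include variables with very many direct causes. How much smaller is the loss if both rivals must respect a bound on the number of direct causes?

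## Appendix A

### A1. Definitions and Previous Results

Throughout, $r=k-1$, so the available conditioning sets are those with fewer than $r$ members. Graphs are directed and acyclic unless stated otherwise. A *source* is a vertex without parents. In a vee $x\to z\leftarrow x'$, call $z$ the *centre* and $x,x'$ the *ends*. Let $f(H)$ be the number of vees in $H$. I will use the identities

$$1-\gamma=\sqrt3\gamma,\qquad 2\gamma^2=1-2\gamma=2-\sqrt3,\qquad 2\gamma(1-\gamma)=2\sqrt3-3.$$

For a set $W$ of vertices, the *ancestral moral graph* of $W$ is obtained by keeping $W$ and its ancestors, joining any two of these vertices that have a common child among them, and ignoring directions.

**Proposition 1** (Lauritzen *et al.* [1990]): Distinct vertices $u,v\notin Z$ are $d$-separated by $Z$ if and only if every path between them in the ancestral moral graph of $\{u,v\}\cup Z$ meets $Z$.

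Two graphs are $k$-equivalent when they have the same such $d$-separations with $|Z|<r$. I call two vertices *dependent* if they are not $d$-separated by the empty set. This happens just in case they have a common ancestor, which may be one of the two.

### A2. Separable and Linked Pairs

Call a pair *separable* if some set of fewer than $r$ vertices $d$-separates it, and *linked* otherwise. These properties are shared by $k$-equivalent graphs. Adjacent vertices are linked, as are vertices with at least $r$ common parents.

Call a vertex *light* in a graph if it has fewer than $r$ parents there, and *heavy* otherwise. The next two facts are versions of familiar ones; compare Lemma 1 of Mayo-Wilson ([2014]) and Lemma 1 of Wienöbst and Liśkiewicz ([2020]).

**Lemma 1:** A light vertex is separable from every non-descendant that is not its parent. In particular, two non-adjacent light vertices are separable.

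*Proof.* Condition on its parents. For the second claim, one of the two vertices is not a descendant of the other. ∎

**Lemma 2:** Let $G$ and $H$ be $k$-equivalent, and let $x\to z\leftarrow x'$ be a vee of $H$ with separable ends. Then $z$ is not an ancestor of either end in $G$. If $z$ is light in $G$, both ends are its parents in $G$.

*Proof.* Let $Z$ separate $x$ and $x'$, with $|Z|<r$. The vee in $H$ shows that $z\notin Z$ and that $z$ is linked to both ends.

Suppose that $z$ is an ancestor of an end in $G$. Then the ancestral moral graph of $\{x,x'\}\cup Z$ in $G$ contains those of $\{x,z\}\cup Z$ and $\{x',z\}\cup Z$. So it contains paths avoiding $Z$ from $z$ to both ends, contradicting Proposition 1. The last claim now follows from Lemma 1. ∎

### A3. Vees in a Single Graph

Recurrence (1) follows from the standard symmetrization argument, which Huang ([2014]) applies to this problem. I include it for completeness.

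Call two vertices *twins* if they have the same parents and children. Among graphs with $F(n)$ vees, choose one with the most pairs of twins. Suppose that $u$ and $v$ are non-adjacent and are not twins. Redistribute the vertices of their two twin classes so that $p$ are copies of $u$ and the rest are copies of $v$. The graph remains acyclic. Its number of vees is a polynomial of degree at most two in $p$, and the coefficient of $p^2$ is half the number of vertices that are children of exactly one of $u,v$. By convexity, the classes can be merged without losing vees, contrary to the choice of graph. So non-adjacent vertices are twins, the graph is layered, and (1) follows.

The next lemma is an exact, finite form of the sum-of-squares method by which Falgas-Ravry and Vaughan ([2012]) prove Theorem 2. I need its remainder terms.

For a vertex $u$, let $o_u$ be its number of children and $\nu_u$ the number of other vertices not adjacent to it. Put

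$$e_u=\gamma(\nu_u+o_u)-o_u+\gamma^3.$$

Let $I_1$ count the triples spanning exactly one edge. Let $I_2$ count the chains $u\to v\to z$ with $u,z$ non-adjacent. Call triples of these two kinds *irregular*. Finally, let

$$P(n)=\frac{\gamma^2}{\sqrt3}\left[n(n-1)(n+1-\sqrt3)+\gamma^4n\right].$$

The leading term of $P$ is $\gamma(1-\gamma)n^3/3$.

**Lemma 3:** Every graph $H$ on $n$ vertices satisfies

$$\sqrt3\,\bigl(P(n)-f(H)\bigr)=\sum_u e_u^2+I_1+(3-\sqrt3)I_2.\tag{2}$$

Moreover, if $y_n$ is the integer nearest to $\gamma(n-1)+\gamma^3$, then

$$P(n)-\frac n6\le F(y_n)+y_n\binom{n-y_n}{2}\le F(n)\le P(n).\tag{3}$$

*Proof.* Put $q_u=\nu_u(\nu_u-1)-2\sqrt3\,\nu_uo_u+3o_u(o_u-1)$. This is a weighted count of pairs of other vertices, so $\sum_u q_u$ is a sum over triples. Their contributions are as follows.

| No edge | One edge | Vee | Fork | Chain | Triangle |
|---|---|---|---|---|---|
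| $6$ | $2-2\sqrt3$ | $-4\sqrt3$ | $6$ | $-2\sqrt3$ | $6$ |

Hence

$$\sum_u q_u=6\binom n3-(6+4\sqrt3)f(H)-(4+2\sqrt3)I_1-(6+2\sqrt3)I_2.$$

Expanding the square gives

$$(e_u/\gamma)^2=(\nu_u-\sqrt3\,o_u+\gamma^2)^2=q_u+(3-\sqrt3)(\nu_u+2o_u)+\gamma^4.$$

Sum over $u$, use $\sum_u(\nu_u+2o_u)=n(n-1)$, and multiply by $\gamma^2=1/(4+2\sqrt3)$. This yields (2), and so $F(n)\le P(n)$.

Now build a layered graph by putting $N-y_N$ vertices in the next layer whenever $N$ remain. It has no irregular triples, and $|e_u|\le1/2$ for every $u$. By (2), it has at least $P(n)-n/(4\sqrt3)$ vees. It also has at most $F(y_n)+y_n\binom{n-y_n}2$ vees, which proves (3). ∎

## Appendix B

### B1. Proof of Theorem 3

Call a graph *rooted in $S$* if $S$ is its set of sources and every other vertex is heavy and is a descendant of every member of $S$.

**Lemma 4:** Any two graphs on the same vertices that are rooted in $S$ are $k$-equivalent.

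*Proof.* Let $|Z|<r$ and $u,v\notin Z$. I show that $Z$ separates $u$ and $v$ exactly when $\{u,v\}\cup Z\subseteq S$. If this inclusion holds, the ancestral moral graph has no edges.

Otherwise, take the first non-source, in a topological order, that belongs to the ancestral moral graph. Its parents are all sources. Since it descends from every source, its set of parents is $S$. So $S$ is a clique in the ancestral moral graph. Every non-source has a parent outside $Z$, so from each of $u,v$ one can move backwards to $S$ while avoiding $Z$. Thus $Z$ does not separate them. ∎

Both $T_1$ and $T_2$ are acyclic. Since $|S|\ge r$, both are rooted in $S$, and so they are $k$-equivalent.

Put $a=n-y$. The theory $T_1$ has $F(y)$ vees inside $B$. Its other vees have both ends in $S\cup\{m\}$. There are $\binom{a-1}2$ at $b$, there are $\binom a2-(r-1)$ at each other member of $B$, and there are $\binom{r-1}2$ at $m$. Therefore

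$$f(T_1)=w(y)+\binom r3+\binom{r-1}2.\tag{4}$$

The only pairs that are non-adjacent in both theories lie within $S$. The common vees thus consist of $\binom{r-1}2$ at $m$ and $\binom{r-j}2$ at each $b_j$. Since $\sum_{j=1}^y\binom{r-j}2=\binom r3-\binom{r-y}3$, the theorem follows. ∎

### B2. Graphs with Nearly the Maximum Number of Vees

The upper bounds in Theorems 4 and 5 use the stability method of Simonovits ([1968]): first find an approximate structure, and then show that departures from it are costly.

Given a partition of the vertices into $A$ and $B$, write $a=|A|$ and $y=|B|$. A *defect* is a pair of one of three kinds:

- an *internal* defect is an adjacent pair within $A$;
- a *missing* defect is a non-adjacent pair with one member in each part;
- a *reversed* defect is an edge from $B$ to $A$.

To *repair* an internal defect, delete the edge. To repair either of the other kinds, replace it by an edge from $A$ to $B$.

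**Lemma 5:** Suppose that a defect shares a vertex with at most $d$ others. Repairing it increases the number of vees by at least $y-2d$ if it is internal, $a-y-2d$ if it is missing, and $a-1-2d$ if it is reversed. This holds for oriented graphs with or without cycles.

*Proof.* Suppose first that there are no other defects. Repairing an internal defect creates $y$ vees and destroys none. Repairing a defect between $x\in A$ and $b\in B$ creates $a-1$ vees at $b$. If the defect was reversed, no vee is destroyed. If it was missing, only vees $x\to b'\leftarrow b$ with $b'\in B$ are destroyed, and there are at most $y-1$ of them.

In general, at most $d$ triples containing the pair contain another defect, and each alters this count by at most two. ∎

The *standard partition* of a graph puts in $A$ the vertices with fewer than $3n/5$ parents, and puts the rest in $B$.

**Lemma 6:** Let $\delta=F(n)-f(H)$, and let $D$ be the number of defects in the standard partition of $H$. Then, with absolute implied constants,

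$$D=O(\delta/n+1),\qquad y=\gamma n+O\bigl(\sqrt{\delta/n+1}\bigr).$$

*Proof.* Put $Q=\delta+n$. By Lemma 3, both $\sum e_u^2$ and the number of irregular triples are $O(Q)$.

First count the edges $u\to x$ with $x\in A$. Only $O(Q/n^2)$ vertices have $|e_u|>n/100$, and they are the tails of $O(Q/n)$ edges. Any other $u$ has at most $(\gamma+1/100)n$ children. So at least $n/50$ vertices are neither children of $u$ nor parents of $x$, and each forms an irregular triple with $u$ and $x$. Hence there are $O(Q/n)$ edges into $A$. These are the internal and reversed defects.

It follows that only $O(Q/n^2)$ members of $A$ have more than $n/2$ parents, and these lie in $O(Q/n)$ pairs. Suppose that any other $x\in A$ is non-adjacent to $b\in B$. At least $n/10$ parents of $b$ are not parents of $x$, and each forms an irregular triple with $x$ and $b$. So there are also $O(Q/n)$ missing defects.

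Finally, let $d_x$ be the number of defects containing $x\in A$. Then $x$ has at most $d_x$ parents, and $|o_x-y|\le d_x$. Hence $|y-\gamma n|\le|e_x|+2d_x+1$. A topological order shows that $|A|\ge3n/5$, and

$$\sum_{x\in A}(e_x^2+d_x^2)\le O(Q)+2nD=O(Q).$$

Choosing the $x$ with the smallest summand proves the second estimate. ∎

### B3. Proof of Theorem 4

Let $W=\max_y w(y)$. Theorem 3 gives $L(n,k)\ge W$. Conversely, let $G$ and $H$ be $k$-equivalent, let $c$ be their number of common vees, and suppose that $f(H)-c\ge W$. I show that equality holds and that $H$ has the form of $T_1$. No implied constant below depends on $C$, which is taken sufficiently large.

Use the standard partition of $H$, with $\delta$ and $D$ as in Lemma 6. Let $h$ be the number of members of $A$ that are heavy in $H$. Every edge into $A$ is a defect, so $hr\le D$.

By (3), $W\ge w(y_n)\ge F(n)-\binom r3-2rn$. Hence

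$$\delta+c\le\binom r3+2rn.\tag{5}$$

Lemma 6 now gives $D=O(r^3/n+r)$ and $h=O(r^2/n+1)$. For large $C$, it also gives $0.36n<y<0.37n$. In particular, $r\le y\le n-k$ and $a-y-1\ge n/4$.

**Claim 1:** Every member of $B$ is heavy in $G$.

In $H$, a vertex $b\in B$ has at least $3n/5-y-h\ge n/5$ light parents in $A$. All but at most $D$ pairs of them are non-adjacent, and hence separable by Lemma 1. This gives more than $\binom r2$ vees at $b$ with separable ends. By Lemma 2, $b$ cannot be light in $G$.

**Claim 2:** $D=O(r)$.

List $B$ as $b_1,\ldots,b_y$ according to a topological order of $G$. By Claim 1, one can choose $\max(0,r+1-j-h)$ parents of $b_j$ in $G$ that lie in $A$ and are light in $H$. Call $b_j$ together with any two of its chosen parents a *test triple*. Since $y\ge r$, there are $\binom{r+1-h}3$ test triples.

A test triple containing no defect is a vee of $H$. Its ends are separable by Lemma 1, so they are non-adjacent in $G$, and it is also a vee of $G$.

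Each defect lies in at most $r$ test triples, and a defect containing one of the $h$ heavy members of $A$ lies in none. Let $D'$ count the remaining defects. Then the number of test triples that are common vees is at least

$$\binom{r+1-h}3-rD'\ \ge\ \binom r3-\max(0,h-1)\frac{r^2}{2}-rD'.\tag{6}$$

The right side is at least $\binom r3-2rD$. So (5) gives $\delta\le2rn+2rD$, and Lemma 6 gives $D=O(r+rD/n)$. As $r/n<1/C$, the claim follows.

Let $U$ consist of $B$ and all its descendants in $H$. Let $m$ be the first member of $U$ in the topological order of $G$. Call $x\in A$ *plain* if, in $H$, it is a source, is a parent of every member of $B$, and has no child outside $U$. Every member of $A$ that lies in no defect is plain. By Claim 2, there are at least $n/2$ such vertices.

**Claim 3:** Every plain vertex is a parent of $m$ in $G$.

Let $x$ be plain. In $H$, and hence in $G$, the other vertices dependent on $x$ are exactly the members of $U$. So all neighbours of $x$ in $G$ lie in $U$.

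Suppose that $u\to x$ in $G$. Any other plain vertex $x'$ is dependent on $u$, and is therefore dependent on $x$. This is impossible, because $x'\notin U$. Thus $x$ is a source of $G$. Since it is dependent on $m$, there is a directed path from $x$ to $m$ in $G$. The second vertex of that path lies in $U$, and by the choice of $m$ it must be $m$.

**Claim 4:** The vertex $m$ lies in $A$ and is heavy in $H$. There is at least one reversed defect.

If $m\in B$, every pair of plain vertices forms a common vee at $m$. This supplies at least $n^2/9$ common vees, of which at most $r^2$ are test triples. By (6) and Claim 2, $c\ge\binom r3+n^2/9-O(r^2)$, contradicting (5).

So $m\in A$. As $m$ descends from $B$ in $H$, some edge leads from $B$ to $A$. Now take $x\in A$ lying in no defect. In $H$, it is neither a parent nor a descendant of $m$. But it is linked to $m$ by Claim 3. So $m$ is heavy in $H$, by Lemma 1.

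It remains to count exactly. Choose a set $R$ of parents of $m$ in $H$, all in $A$, that is as large as possible subject to $|R|\le r-1$. Put $p=|R|$. Call every defect other than the $p$ edges from $R$ to $m$ *extra*, and let $g$ be the number of extra defects.

At least $r-p$ extra defects are reversed. If $p=r-1$, this follows from Claim 4. If $p<r-1$, it holds because $m$ has at least $r-p$ parents in $B$. In particular, $g\ge1$.

**Claim 5:** $g=1$.

Every heavy member of $A$ other than $m$ is the head of at least $r$ extra defects, so $h-1\le g/r$. Also $D'\le g$. By (6), there are at least $\binom r3-2rg$ common vees centred in $B$. All but at most $2g$ members of $R$ lie in no extra defect and are therefore plain. By Claim 3, these supply at least $\binom p2-2rg$ common vees at $m$. Hence

$$c\ge\binom r3+\binom p2-4rg.$$

Repair the extra defects of $H$ one at a time. The resulting graph has at most $F(y)+y\binom a2-py+\binom p2$ vees. By Lemma 5 and Claim 2, the repairs increase the number of vees by at least

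$$(r-p)(a-1)+(g-r+p)(a-y)-O(rg).$$

Moreover,

$$py+(r-p)(a-1)+(g-r+p)(a-y)\ \ge\ (a-1)+(r-1)y+(g-1)(a-y-1).$$

Combining these estimates gives

$$f(H)-c\le w(y)-(g-1)\frac n4+O(rg).$$

If $g\ge2$, then $(g-1)n/4\ge gn/8$. For large $C$, the right side is then less than $w(y)\le W$, contrary to assumption. This proves the claim.

Since $r-p\le g=1$, we have $p=r-1$, and the extra defect is reversed. It must be an edge $b\to m$, because $m$ is heavy. Acyclicity implies that $b$ has no parent in $B$. So $H$ is constructed as $T_1$ is, except that $B$ might contain fewer than $F(y)$ vees.

Now $h=1$, $D'=0$, and every member of $R$ is plain. So (6) and Claim 3 give $c\ge\binom r3+\binom{r-1}2$. By (4), $f(H)-c\le w(y)\le W$, and equality requires that $B$ contain $F(y)$ vees. This proves the formula and the description of $H$.

Finally, because $0.36n<y<0.37n$, recurrence (1) shows that $F(n)-\binom r3-w(y)$ is at least a constant multiple of $rn$. It is at most $2rn$ by the estimate preceding (5). ∎

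### B4. Proof of Theorem 5

In this section, $n\to\infty$ and $r=o(n)$.

I begin with the construction. Divide the vertices into $S$, $B$, and $B'$, with $|B|=|B'|=y=y_n$, and put $a=n-y$. To construct $H$, arrange $B$ so that it has $F(y)$ vees, and choose $b\in B$ with no parent in $B$. Draw all edges from $S$ to $B$ and from $B'$ to $B\setminus\{b\}$. Give each member of $B'$ as parents $b$ and $r-1$ members of $S$. Construct $G$ in the same way with $B$ and $B'$ exchanged.

Both graphs are acyclic and rooted in $S$, so they are $k$-equivalent. Counting only the vees inside $B$ and the other vees centred in $B\setminus\{b\}$ gives

$$f(H)\ge F(y)+(y-1)\left[\binom a2-(r-1)y\right]\ge F(n)-(\gamma^2+o(1))kn^2.$$

Here I have used (3) and $\binom a2\sim\tfrac32\gamma^2n^2$. The same bound holds for $G$. Every non-source has exactly $r$ parents in one of the two graphs, so there are at most $n\binom r2=o(kn^2)$ common vees. This proves the right-hand inequality of the theorem.

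The left-hand inequality requires a lemma.

**Lemma 7:** Suppose that $F(n)-f(H)=O(rn^2)$, and that part $A$ of the standard partition contains a set $Y$ of $(\gamma+o(1))n$ heavy vertices. Then $F(n)-f(H)\ge(\gamma^2-o(1))rn^2$.

*Proof.* By Lemma 6, $D=O(rn)=o(n^2)$ and $y=(\gamma+o(1))n$. Fix $0<\eta<1/20$, and let $X$ be the set of vertices lying in more than $\eta n$ defects. Then $|X|=O(r/\eta)$.

Select $r$ edges into each member of $Y\setminus X$, and let $s_u$ be the number of selected edges leaving $u$. Thus $s_u\le(\gamma+o(1))n$ and $\sum_u s_u=(\gamma+o(1))rn$.

Delete $X$ and repair all remaining defects. By Lemma 5, for large $n$, no repair decreases the number of vees, and repairing a selected edge increases it by at least $(\gamma-5\eta)n$. The final graph is acyclic, so

$$f(H-X)\le F(n-|X|)-(\gamma-5\eta)n\sum_{u\notin X}s_u.\tag{7}$$

Let $\lambda_u$ be the number of vees of $H$ containing $u$. I claim that, uniformly in $u$,

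$$\lambda_u\le\gamma(1-\gamma)n^2-\gamma n s_u+o(n^2).\tag{8}$$

Adding $N$ twins of $u$ shows that $f(H)+N\lambda_u\le F(n+N)$. Take $N$ to be an arbitrarily small fixed proportion of $n$ and use (3). It follows that $\lambda_u\le\gamma(1-\gamma)n^2+o(n^2)$, which proves (8) when $s_u\le\sqrt D$.

Suppose that $s_u>\sqrt D$. A parent of $u$ in $B$ and a child of $u$ in $A$ must form a defect, since otherwise there would be a cycle. So $u$ has at most $\sqrt D=o(n)$ parents in $B$. Discard the $o(n^2)$ triples containing $u$ whose other two members form a defect or include such a parent.

All but $o(n)$ vertices $v\in B$ lie in $o(n)$ defects and, by Lemma 3, have $|e_v|=o(n)$. For these vertices, $\nu_v+o_v\le(\gamma+o(1))n$, and so $o_v\le(\gamma^2+o(1))n$.

Let $u$ have $dn$ parents in $A$ and $jn$ children in $B$, and put $z=1-\gamma-s_u/n$. Up to errors $o(1)$,

$$0\le d\le z,\qquad0\le j\le\gamma,\qquad1-2\gamma\le z\le1-\gamma.$$

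Each remaining vee containing $u$ is centred either at $u$ or at a child of $u$ in $B$. In the latter case, its other end lies in $A$ or in $B$. These three possibilities give

$$\frac{\lambda_u}{n^2}\le\frac{d^2}{2}+(z-d)j+(\gamma-j)\min(j,\gamma^2)+o(1).$$

To prove (8), it suffices to bound the main expression by $\gamma z$. It is convex in $d$, so only $d=0$ and $d=z$ need be checked. At $d=0$, it is at most $zj+(\gamma-j)\gamma^2$, which is at most $\gamma z$ because $z\ge\gamma^2$. At $d=z$, it is at most

$$\frac{z^2}{2}+\gamma^3(1-\gamma)=\gamma z+\frac12\bigl(z-(1-\gamma)\bigr)\bigl(z-(3\gamma-1)\bigr)\le\gamma z,$$

because $3\gamma-1<1-2\gamma$. This establishes (8).

Finally, $f(H)\le f(H-X)+\sum_{u\in X}\lambda_u$, and (3) gives

$$F(n)-F(n-|X|)=|X|\bigl(\gamma(1-\gamma)+o(1)\bigr)n^2.$$

Together with (7) and (8), this yields $F(n)-f(H)\ge(\gamma-5\eta)n\sum_us_u-o(rn^2)$. Since $\eta$ was arbitrary, the lemma follows. ∎

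Now let $G$ and $H$ attain $M(n,k)$, with $c$ common vees, so that $M(n,k)=f(G)+f(H)-2c$. By the construction, each of $F(n)-f(G)$, $F(n)-f(H)$, and $c$ is $O(rn^2)$. By Lemma 6, the standard partitions $(A_G,B_G)$ and $(A_H,B_H)$ have $O(rn)$ defects, and both $B_G$ and $B_H$ have size $(\gamma+o(1))n$.

In particular, $|A_G\cap A_H|\ge n/4$. Two members of $A_G\cap A_H$ and one of $B_G\cap B_H$ form a common vee unless they include a defect of one of the graphs. Only $O(rn^2)$ triples include a defect, so $|B_G\cap B_H|=O(r)$.

Any two members of $B_G$ have at least $n/5\ge r$ common parents in $G$, so they are linked. By Lemma 1, those that are light in $H$ are pairwise adjacent in $H$, and hence number at most $r$. So all but $O(r)$ members of $B_G$ lie in $A_H$ and are heavy in $H$.

Lemma 7 therefore applies to $H$, and symmetrically to $G$. Adding the two inequalities and using $2\gamma^2=2-\sqrt3$ completes the proof. ∎

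### B5. Proof of Theorem 6

Take $y=t$ in Theorem 3. Rearranging gives

$$L(n,k)\ge F(t)+(t-1)+\sum_{j=1}^t\left[\binom r2-\binom{r-j}2\right].\tag{9}$$

The $j$th summand is non-negative and is at least $jr-\binom{j+1}2$. So

$$L(n,k)\ge r\binom{t+1}2-\binom{t+2}3=\left(n-\frac{4t+5}3\right)\binom{t+1}2\ge(n-3t)\binom{t+1}2.$$

For the upper bound, consider a topological order of any graph. By Lemma 1, a vertex linked to an earlier non-neighbour is heavy. It therefore occupies a position $k+j$ with $1\le j\le t$, and has at most $j$ earlier non-neighbours. So the graph has at most $\binom{t+1}2$ linked non-adjacent pairs, and at most $\sum_j j(t-j)=\binom{t+1}3$ vees with linked ends.

Let $G$ and $H$ be $k$-equivalent. Suppose that a vee of $H$ has separable ends and is absent from $G$. By Lemma 2, one of its edges joins a pair that is non-adjacent in $G$. That pair is linked, and lies in only $n-2$ triples. Hence

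$$L(n,k)\le(n-2)\binom{t+1}2+\binom{t+1}3\le(n+t)\binom{t+1}2.$$

These bounds give $L(n,k)=\Theta(nt^2)$ when $t\le n/4$. When $t>n/4$, we have $t\ge2$, and by (3) the terms $F(t)+t-1$ in (9) are at least a constant multiple of $t^3$, and hence of $nt^2$. ∎
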